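# Consistency of the Context Algorithm: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bühlmann and Wyner (1999) showed that the context algorithm recovers the tree and the transition probabilities of a variable length Markov chain (VLMC) whose dimension grows with the sample size. We give a short, self-contained proof for the same algorithm and the same range of cut-offs, with no restriction on the depth of the search and with incomplete trees allowed. The probability estimates come from Markov's inequality applied to two explicit products. The proof also shows that two of the original conditions can be dropped: the lower bound on the transition probabilities, and the square-root restriction on the growth of the model.

*AMS subject classifications.* Primary 62M05; secondary 60J10, 60E15.

*Key words and phrases.* Context algorithm, Hellinger distance, likelihood ratio, mixing, model selection, tree model.

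## 1 Introduction

A VLMC predicts its next symbol from a piece of the past, the context, whose length depends on the past itself. The context algorithm of Rissanen (1983) estimates the contexts by growing a large tree and pruning it. The main result of Bühlmann and Wyner (1999), their Theorem 3.1, says that this works even if the true tree grows with the sample size $n$. We refer to their paper as BW. A proof has to solve two problems.

*Problem 1:* No true context may be pruned. This requires accurate counts for a growing number of rare words, including words too short to determine the law of the next symbol.

*Problem 2:* No spurious word may survive. As the depth is unrestricted, there are exponentially many candidates, whereas the cut-off is only $C\log(n)$.

For Problem 1, BW decompose according to the values of two random counts, pass to the sequence of symbols that follow a given word, and twice apply an exponential inequality from Doukhan (1994). For Problem 2, they import a change of measure estimate from Weinberger et al. (1995). They extend it to unbounded depth through a second auxiliary measure, which requires a lower bound on the transition probabilities.

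The closest later work rests on self-normalized martingale inequalities. Garivier and Leonardi (2011) solve Problem 2 by a peeling argument, but on an alphabet of size $d$ their bound needs $C>2d^2$, while BW allow $C>2d+4$. Their underestimation bound concerns a fixed process. Belloni and Oliveira (2017) recover growing complete trees without positivity or square-root growth conditions, but with a different pruning rule. Neither result contains the theorem of BW.

We solve Problem 1 by an induction on the generating function of a count (Lemma 4.1). It needs no blocking, time change or spectral theory. We solve Problem 2 by naming a word by the position of its first occurrence, so that a plain union bound over polynomially many likelihood ratios suffices (Lemma 4.3). No concentration inequality is quoted.

Several ingredients have precedents. Lemma 4.1 is a dependent version of the square-root bound of Okamoto (1959); for related Bernstein inequalities, cf. Samson (2000) and Paulin (2015). The role of periods in word counts is classical, cf. Guibas and Odlyzko (1981). Likelihood ratios indexed by empirical distributions are used by Weinberger et al. (1995). That only $O(n^2)$ words occur in the data is exploited by BW and by Garivier and Leonardi (2011), and naming a word by position and length is the device of Ziv and Lempel (1977).

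Section 2 describes the model. Section 3 states the algorithm and the theorem, and section 4 contains the proof.

## 2 Variable length Markov chains

Let $(X_t)_{t\in\mathbb Z}$ be stationary with law $P$ and values in a set $\mathcal X$ of size $d<\infty$. Put $\mathcal F_t=\sigma(X_s;\,s\le t)$. Words are written in reverse time, $X_i^j=X_j\ldots X_i$. Thus for symbols $u$ and $x$, the word $wu$ extends $w$ into the past, and $xw$ is $w$ followed in time by $x$. We write $P(w)$ for the stationary probability of $w$, and $P_w(x)=P(xw)/P(w)$.

### 2.1 Tree representation

A *tree* $\mathcal T$ is a finite set of words that contains the empty word $\emptyset$ and all prefixes of its members. A node $w\in\mathcal T$ is *internal* if $wu\in\mathcal T$ for some $u\in\mathcal X$, and *terminal* otherwise.

**Definition 2.1** *The context function $c(.)$ of $\mathcal T$ maps a past $x_{-\infty}^0$ to its longest prefix in $\mathcal T$. Its range $\tau$ is the set of contexts, and $Z_t=c(X_{-\infty}^t)$ is the state process. We call $P$ a VLMC with tree $\mathcal T$ if*

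$$\mathbb P[X_{t+1}=x\mid\mathcal F_t]=P_{Z_t}(x),\qquad x\in\mathcal X.\tag{2.1}$$

This is the model of BW in the tree representation of their section 2.1. Every terminal node is a context, and so is every internal node with fewer than $d$ offspring.

### 2.2 Sequences of VLMC's

For each $n$, the data $X_1,\ldots,X_n$ come from a VLMC $P_n$ on the fixed alphabet $\mathcal X$. It has tree $\mathcal T_n$, context function $c_n(.)$, contexts $\tau_n$ and transition probabilities $p_n(x|w)=(P_n)_w(x)$. We mostly write $P$ for $P_n$.

## 3 Context algorithm and its consistency

### 3.1 The algorithm

Let $N(w)$ count the occurrences of $w$ in $X_1^n$, with $N(\emptyset)=n$. For nonnegative vectors on $\mathcal X$ put $D(a\|b)=\sum_x a(x)\log(a(x)/b(x))$, where terms with $a(x)=0$ vanish. Define

$$\hat P_w(x)=\frac{N(xw)}{N(w)},\qquad \Delta_{wu}=N(wu)\,D(\hat P_{wu}\|\hat P_w).$$

The cut-off is $K_n\sim C\log(n)$ with $C>2d+4$.

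**Step 1** Start with the tree of all words $w$ with $N(w)\ge2$.

**Step 2** Delete every terminal node $wu$ with $\Delta_{wu}<K_n$.

**Step 3** Repeat Step 2 until nothing changes. Call the result $\hat{\mathcal T}$, with context function $\hat c(.)$ and contexts $\hat\tau$.

**Step 4** Estimate the transition probabilities by $\hat P(x|w)=\hat P_w(x)$, $w\in\hat\tau$.

### 3.2 Consistency for growing models

Let

$$b_n=\min_{w\in\tau_n}P(w),\qquad \epsilon_n=\min_{wu\in\tau_n,\ u\in\mathcal X}\|P_{wu}-P_w\|_1,$$

with $\epsilon_n=1$ if $\tau_n=\{\emptyset\}$. The assumptions of BW are the following.

**(A1)** The state process has a transition kernel $Q_n$, that is, $\mathbb P[Z_{t+1}\in\cdot\mid\mathcal F_t]=Q_n(Z_t,\cdot)$, and for some $r\in\mathbb N$ and $\kappa>0$,

$$\sup_n\ \sup_{B\subseteq\tau_n;\ w,w'\in\tau_n}|Q_n^r(w,B)-Q_n^r(w',B)|<1-2\kappa.$$

**(A2)** For some $\beta,\delta>0$,

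$$b_n^{-1}=O\big(n^{1/2}\log(n)^{-(1/2+\beta)}\big),\qquad \epsilon_n^{-2}=O\big(nb_n\log(n)^{-(1+\delta)}\big).$$

**(A3)** $1/\min_{x\in\mathcal X,\,w\in\tau_n}p_n(x|w)=O(n)$.

**Remark 3.1.** In (A1) we have spelled out the meaning of "transition kernel". BW use the term in this sense in their Remark 3.7 and formula (5.9). Section 3.3 shows that the theorem would be false if (A1) only constrained the joint law of $(Z_0,Z_r)$. Like BW, we use (A1) only to obtain geometric $\phi$-mixing, which could be assumed instead, see (4.3).

**Remark 3.2.** The second half of (A2) implies

$$nb_n\epsilon_n^2/\log(n)\to\infty.\tag{3.1}$$

**Theorem 3.1** *Assume (A1)–(A3), or merely (A1) and (3.1). Then,*

*(i) $\mathbb P[\hat c(.)=c_n(.)]\to1$ and $\mathbb P[\hat\tau=\tau_n]\to1$ as $n\to\infty$,*

*(ii) $\displaystyle\sup_{x_{-\infty}^1}\big|\hat P(x_1|\hat c(x_{-\infty}^0))-p_n(x_1|c_n(x_{-\infty}^0))\big|=O_P\Big(\sqrt{\log(n)/(nb_n)}\Big)=o_P(1)$.*

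The proof is in section 4.

### 3.3 An example concerning (A1)

The state process of a VLMC need not be Markov, cf. Cénac et al. (2018). The following example justifies Remark 3.1 and is not used in the proof. In this subsection only, words are written in forward time.

Let $\mathcal X=\{0,1\}$ and $n\ge4$. If the last three symbols are $010$, $011$ or $110$, the next symbol copies the one preceding these three, with error probability $1/n$. Otherwise it equals $1$ with probability $1/3$. The contexts are $00$, $01$, $111$ and six words of length four. For every $n$, the stationary law of $0000,0001,\ldots,1111$ is

$$(8,4,4,2,4,4,2,2,4,2,4,2,2,2,2,1)/49.$$

At an internal node, the probability of a next $1$ lies in $(1/3,1/2]$ and does not depend on $n$. Hence $b_n$ and $\epsilon_n$ are bounded away from zero, and (A2) and (A3) hold.

Without copying errors, the words of length four form two closed, irreducible, aperiodic classes: those containing $101$ or $111$, and the others. Both contain a word ending in $01$. So for some fixed $r$, we have $Z_r=01$ with probability at least $3^{-r}$ from every past. The conditional laws $\mathbb P[Z_r\in\cdot\mid Z_0=w]$ therefore satisfy the inequality in (A1).

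However, with probability at least $(1-1/n)^n/49$, the sample starts with $1111$ and has no later copying error. It then never contains $00$, and $\hat\tau\ne\tau_n$.

## 4 Proofs

Constants may depend on $d$, $r$ and $\kappa$, and $n$ is taken large. We use the count vectors

$$N_w=(N(xw))_{x\in\mathcal X},\qquad R_{wu}=N_w-N_{wu}.$$

Only an occurrence at the end of the sample has no successor, so $N(w)-\|N_w\|_1\in\{0,1\}$.

For nonnegative vectors let $H(a,b)=\sum_x(\sqrt{a(x)}-\sqrt{b(x)})^2$. The Cauchy–Schwarz inequality and the bound $\log(y)\ge2(1-y^{-1/2})$ give, respectively,

$$\|a-b\|_1\le\sqrt{H(a,b)}\,\big(\|a\|_1^{1/2}+\|b\|_1^{1/2}\big),\tag{4.1}$$

$$D(a\|b)\ge H(a,b)+\|a\|_1-\|b\|_1.\tag{4.2}$$

*Proof of Theorem 3.1.* Put $A=(1-2\kappa)^{-1}$ and $\rho=(1-2\kappa)^{1/r}$. For $s\le t$ and every event $E$ determined by $(X_j,Z_j)_{j\ge t}$,

$$|\mathbb P[E\mid\mathcal F_s]-\mathbb P[E]|\le A\rho^{t-s}.\tag{4.3}$$

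Indeed, a nonempty $Z_t$ determines $X_t$, and $Z_t=\emptyset$ exactly when $X_t\notin\mathcal T_n$. So by (A1) and (2.1), the law of $(X_t,Z_t)$ given $\mathcal F_{t-1}$ depends only on $Z_{t-1}$. By iteration, $\mathbb P[E\mid\mathcal F_{t-1}]=f(Z_{t-1})$ with $0\le f\le1$. For $s<t$ we get $\mathbb P[E\mid\mathcal F_s]=Q_n^{t-1-s}f(Z_s)$, whose oscillation is at most $(1-2\kappa)^{\lfloor(t-1-s)/r\rfloor}\le A\rho^{t-s}$. The case $s=t$ is trivial.

We now rule out underestimation and then overestimation.

**Underestimation.**

**Lemma 4.1** *Let $h_1,\ldots,h_m$ be indicators adapted to $(\mathcal F_t)$, with common mean $\mu\le a$. Suppose that for some $0<\theta<1$ and all $s<t$,*

$$|\mathbb E[h_t\mid\mathcal F_s]-\mu|\le a\theta^{2(t-s)}\quad\text{on }\{h_s=1\}.$$

*Put $S=\sum_t h_t$ and $\Phi=2a/(1-\theta)$. Then, for $y>0$,*

$$\mathbb P\big[|\sqrt S-\sqrt{m\mu}|>(1+\Phi)y\big]\le2e^{-y^2}.$$

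*Proof:* Fix $\lambda>-1$ with $|\lambda|\Phi\le1$. Let

$$W_t=\prod_{s\le t}(1+\lambda h_s),\qquad M_t=\mathbb E[W_t],\qquad \mu_t=\mathbb E[W_{t-1}h_t]/M_{t-1},$$

so that $M_0=1$ and $M_t=(1+\lambda\mu_t)M_{t-1}$. We claim that $|\mu_t-\mu|\le|\lambda|\Phi\mu$.

If this holds for all $s<t$, then $\mu_s\le2\mu$ and $M_s/M_{s-1}\ge1-2|\lambda|a\ge\theta$ for these $s$. Write $W_{t-1}=1+\lambda\sum_{s<t}W_{s-1}h_s$, multiply by $h_t-\mu$, and condition the $s$th term on $\mathcal F_s$. This yields

$$|\mu_t-\mu|\le|\lambda|\sum_{s<t}a\theta^{2(t-s)}\mu_s\frac{M_{s-1}}{M_{t-1}}\le2|\lambda|a\mu\sum_{s<t}\theta^{t-s}\le|\lambda|\Phi\mu,$$

and the claim follows by induction.

With $z=\sqrt{m\mu}$, we obtain $\mathbb E[(1+\lambda)^S]=M_m\le\exp(z^2(\lambda+\Phi\lambda^2))$. Now use Markov's inequality and $\log(1+\lambda)\ge\lambda/(1+\lambda)$. The probability of $S\ge v^2$ (if $\lambda>0$), or of $S\le v^2$ (if $\lambda<0$), is at most

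$$\exp\Big(z^2\lambda+\Phi z^2\lambda^2-\frac{v^2\lambda}{1+\lambda}\Big).$$

For $v=z+(1+\Phi)y$, take $\lambda=y/(z+\Phi y)$. The exponent is at most $zy+\Phi y^2-vy=-y^2$. For $v=z-(1+\Phi)y$, we may assume $v>0$ and take $\lambda=-y/z$. The exponent is at most $-zy+\Phi y^2+vy=-y^2$. □

**Lemma 4.2** *With probability tending to one, for all $w\in\mathcal T_n$ and $u\in\mathcal X$,*

$$H\big(N_w,\ nP(\cdot\,w)\big)\le(d+2)\log(n),\qquad H\big(R_{wu},\ nP(\cdot\,w)-nP(\cdot\,wu)\big)\le(d+2)\log(n).$$

*Proof:* Let $w\in\mathcal T_n$ have length $\ell$. Then

$$b_n\le P(w)\le A\rho^{\ell-1}.\tag{4.4}$$

The lower bound holds because $w$ is a prefix of a context. The upper bound is trivial for $\ell=0$. For $\ell\ge1$, the process is not constant, since $\epsilon_n>0$. So with positive probability $X_0$ differs from the oldest symbol of $w$. In that case $Z_{\ell-1}$ cannot begin with $w$, and (4.3) gives the bound.

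By (4.4) and (3.1), the tree has depth $O(\log(n))$. It has at most $1/b_n$ nodes at each depth, so $|\mathcal T_n|=o(n)$.

Fix $x$ and $u$. For the first assertion, let $h_t$ indicate that $X_{-\infty}^t$ begins with $xw$. For the second, let it indicate that $X_{-\infty}^t$ begins with $xw$ but not with $xwu$. Let $\pi$ be the period of $w$, the least $k\ge1$ such that $w_i=w_{i+k}$ whenever both are defined. Then $\mu=\mathbb E[h_t]\le P(w)\le A\rho^{\pi-1}$. For $k=t-s\ge1$, we bound $e=|\mathbb E[h_t\mid\mathcal F_s]-\mu|$ on $\{h_s=1\}$ as follows.

- If $k\ge2\ell$, then $e\le A\rho^{k-\ell-1}$ by (4.3), as $h_t$ depends only on $X_{t-\ell-1}^t$.
- If $k<2\ell$, then $e\le P(w)+A\rho^{k-1}$ by (4.3), as $h_t=1$ forces $Z_{t-1}$ to begin with $w$.
- If $k<\pi$, then $h_t=0$ and $e=\mu$.

Together with (4.4), these give $e\le2A\rho^{\max(k,\pi)/2-1}$. Hence Lemma 4.1 applies to $S=\sum_{t=\ell+2}^nh_t$ with $\theta=\rho^{1/8}$ and $a=2A\rho^{\pi/4-1}$, and

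$$\mathbb P\Big[|\sqrt S-\sqrt{\mathbb ES}|>\sqrt{(1+1/d)\log(n)}\Big]\le2n^{-(1+1/d)/(1+\Phi)^2},\qquad\Phi=O(\rho^{\pi/4}).$$

The right side is at most $2/n$ when $\pi$ exceeds a suitable constant $k_0$. Only $O(\log(n))$ nodes have $\pi\le k_0$, and for them it is $O(n^{-\alpha})$ for some $\alpha>0$. The sum over all $w$, $x$ and $u$ therefore tends to zero.

Finally, $S$ differs from the count in the lemma by at most one, and $n\mu-\mathbb ES=(\ell+1)\mu=O(1)$ by (4.4). Summing over $x$ bounds both values of $H$ by $(d+1+o(1))\log(n)$. □

Put $\gamma_n=\sqrt{\log(n)/(nb_n)}$, which is $o(\epsilon_n)$ by (3.1). On the event of Lemma 4.2, inequality (4.1) gives $\|N_w-nP(\cdot\,w)\|_1=O(\gamma_n)\,nP(w)$. Thus, uniformly in $w\in\mathcal T_n$,

$$N(w)=nP(w)(1+O(\gamma_n)),\qquad\|\hat P_w-P_w\|_1=O(\gamma_n).\tag{4.5}$$

In particular, the tree of Step 1 contains $\mathcal T_n$. For every terminal node $wu$ of $\mathcal T_n$, we get from (4.2), (4.1), (4.5) and (3.1) that

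$$\Delta_{wu}\ge\tfrac14N(wu)\|\hat P_{wu}-\hat P_w\|_1^2-1\ge\big(\tfrac14-o(1)\big)nb_n\epsilon_n^2>K_n.$$

No such node is ever deleted, and so $\mathcal T_n\subseteq\hat{\mathcal T}$.

**Overestimation.**

Call a word $v$ *sufficient* if it is not an internal node of $\mathcal T_n$. All pasts beginning with such a word have the same context, whose transition law we denote by $p_v$. For a count vector $V$ and a probability vector $p$, put

$$\Lambda(V,p)=D\big(V\,\big\|\,\|V\|_1\,p\big).$$

Fix $\eta>0$ with $2(d+2+\eta)<C$, and let $J_n=(d+2+\eta)\log(n)$.

**Lemma 4.3** *With probability $1-O(n^{-\eta})$, for all words $w$ and all $u\in\mathcal X$,*

$$\Lambda(N_{wu},p_{wu})\le J_n\ \text{ if }wu\text{ is sufficient},\qquad\Lambda(R_{wu},p_w)\le J_n\ \text{ if }w\text{ is sufficient}.$$

*Proof:* Fix integers $0\le\ell\le j<n$, a symbol $u$, and $q=V/\|V\|_1$ for a nonzero $V\in\{0,\ldots,n\}^{\mathcal X}$. Read the word $w=X_{j-\ell+1}^j$ off the data. Select times $t\in\{j+1,\ldots,n\}$ by one of two rules: $X_1^{t-1}$ begins with $wu$, or $X_1^{t-1}$ begins with $w$ but not with $wu$. Put

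$$L=\prod_{t\text{ selected}}\frac{q(X_t)}{P_{Z_{t-1}}(X_t)}.$$

Whether $t$ is selected is $\mathcal F_{t-1}$-measurable, so $\mathbb E[L]\le1$ by (2.1). There are $O(n^{d+2})$ choices of $\ell,j,u,V$ and the rule. By Markov's inequality, all of them satisfy $\log(L)\le J_n$ with probability $1-O(n^{-\eta})$.

Now take $w$ and $u$ as in the lemma, and let $V$ be $N_{wu}$ or $R_{wu}$. We may assume $V\ne0$. Choose the corresponding rule, let $\ell=|w|$, and let $j$ be the time at which the first occurrence of $w$ ends ($j=0$ if $w=\emptyset$). Then $\log(L)$ is exactly the quantity to be bounded. □

A deterministic inequality connects these bounds to the pruning statistic.

**Lemma 4.4** *If $N(wu)\ge1$, then for every probability vector $p$ and every real $m\ge0$,*

$$\Delta_{wu}\le\Lambda(N_{wu},p)+H(R_{wu},mp)+1.$$

*Proof:* We may assume that the right side is finite. Write $R=R_{wu}$ and $y_x=p(x)/\hat P_w(x)$, and sum over those $x$ with $N(xw)>0$. Since $N(wu)\ge\|N_{wu}\|_1$ and $\log(y)\le y-1$,

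$$\Delta_{wu}-\Lambda(N_{wu},p)\le\sum_xN(xwu)\log(y_x)\le\sum_xN(xw)(y_x-1)+\sum_xR(x)(1-y_x).$$

The first sum on the right is at most $N(w)-\|N_w\|_1\le1$. The second is at most $H(R,mp)$, because $R(x)y_x+m\hat P_w(x)\ge2\sqrt{R(x)\,mp(x)}$ and $\|\hat P_w\|_1\le1$. □

Suppose that the events of Lemmas 4.2 and 4.3 both occur. Let $wu\notin\mathcal T_n$ with $N(wu)\ge2$. This word is sufficient, so $\Lambda(N_{wu},p)\le J_n$ for $p=p_{wu}$. Moreover, $H(R_{wu},mp)\le J_n$ for a suitable $m$:

- If $w$ is sufficient, then $p=p_w$. Take $m=\|R_{wu}\|_1$ and use (4.2) and Lemma 4.3.
- If $w$ is internal, then it is the context of every past beginning with $wu$. By (2.1), $p=P_w$ and $P(xwu)=P(wu)p(x)$. Take $m=n(P(w)-P(wu))$ and use Lemma 4.2.

Lemma 4.4 now gives $\Delta_{wu}\le2J_n+1<K_n$. So every node outside $\mathcal T_n$ is deleted, starting from the deepest, and $\hat{\mathcal T}=\mathcal T_n$. This proves (i). On the same event $\hat c(.)=c_n(.)$, and (ii) follows from (4.5). □

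**Remark 4.1.** The second case above arises only for incomplete trees. For complete trees, the first bound of Lemma 4.2 suffices, with any constant in place of $d+2$, and the period $\pi$ can be omitted from its proof.
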